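\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\title{The choice of splitting decides consistency of the Strang estimator in high-dimensional reaction--diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In fixed dimension, all admissible splittings of the drift give Strang estimators with the same limit law. We show that in growing dimension the splitting decides whether the estimator is consistent. The model is a stationary stochastic reaction--diffusion system on a ring of $d$ sites, with known coupling and noise level and a polynomial reaction that is linear in the parameter. It is observed $n$ times with step $h\to0$ and $nh\to\infty$. We first consider splittings that keep the coupling in the linear part, are chosen from past observations, and are no rougher in space than the data. Under polynomial growth conditions on $n$, $d$ and $nh$, their pseudo-likelihood contains an explicit penalty. As a result, linearization around constant fixed points is consistent if and only if $dh\to0$. The smallest penalty is attained asymptotically by linearizing around a prediction of the next observation. This is consistent if and only if $dh^{3/2}\to0$, and no splitting in the class that is homogeneous in the parameter is consistent beyond that threshold. We then construct a splitting from the next observation itself. Its estimator is efficient whenever $nh^2\to0$, with no condition on $d$.
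\end{abstract}

\section{Introduction}

Many stochastic models in biology, neuroscience and climate science describe a nonlinear local mechanism that is repeated at many coupled locations. They are stochastic differential equations (SDEs) of large dimension with unknown transition densities. Likelihood inference then needs an approximation that stays both cheap and accurate as the dimension grows.

The Strang splitting estimator of Pilipovic, Samson and Ditlevsen \cite{PSD} is a natural candidate. It divides the drift into a linear and a nonlinear part and places an exact Ornstein--Uhlenbeck (OU) step between two half steps of the nonlinear flow. In fixed dimension, with $n$ observations at step $h$, it is efficient when $nh\to\infty$ and $nh^2\to0$, whichever splitting is used. The extensions to multiplicative noise in \cite{PSD26,FST} also keep the dimension fixed.

Jensen, Cornelius and Ditlevsen \cite{JCD} found that the splitting nevertheless has a large effect in practice, and asked how an optimal one should be defined and found. They computed the one-step errors in mean and variance in dimension one. Their simulations of the double-well model favour linearization around fixed points, and they conjecture that this carries over to multivariate gradient systems. They also ask for an information-theoretic notion of optimality, and they list good scaling with dimension among the merits of the method.

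In this paper we study these questions for the spatially extended double-well model and its polynomial relatives. These are gradient systems of $d$ diffusively coupled sites on a ring. We assume stationarity and take the coupling and the noise level as known. When $d$ grows, the splitting enters the asymptotics at leading order, and the optimal choice can be determined.

Our contributions are as follows. Section~\ref{sec:error} treats \emph{predictable} splittings. These keep the coupling in the linear part, are chosen from the past, and satisfy a regularity bound. Under polynomial growth conditions on the design, Theorem~\ref{thm:exp} shows that the Strang estimator is asymptotically a penalized estimator, and it gives the penalty explicitly. In Section~\ref{sec:opt} we minimize this penalty and obtain sharp thresholds for consistency (Theorem~\ref{thm:past}). We then remove the threshold by choosing the splitting so that its nonlinear part and the divergence of that part vanish at the \emph{next} observation (Theorem~\ref{thm:next}). The outcome is:
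\begin{center}
\begin{tabular}{|l|l|}
\hline
Splitting & Consistency\\ \hline
Linearization around constant fixed points & if and only if $dh\to0$\\
Linearization around the last or the predicted state & if and only if $dh^{3/2}\to0$\\
Any predictable splitting homogeneous in the parameter & only if $dh^{3/2}\to0$\\
Splitting anchored at the next observation & for all $d$; efficient if $nh^2\to0$\\ \hline
\end{tabular}
\end{center}
Thus the conjecture of \cite{JCD} does not hold uniformly in the dimension. With the right splitting, however, the efficiency theorem of \cite{PSD} for the drift parameter does hold uniformly in the dimension for these models.

The closest work in growing dimension concerns stochastic partial differential equations. Splitting schemes for simulating the stochastic Allen--Cahn equation are analysed in \cite{BG}. Br\'ehier \cite{Br1,Br2} showed that the law of the implicit Euler scheme is singular to that of the solution, because the scheme treats the linear part inexactly. In our setting the linear part is exact, and the defect comes from the last nonlinear half step. Gaudlitz and Rei\ss{} \cite{GR} estimate the reaction term efficiently from continuous observations under small diffusivity. Hildebrandt and Trabs \cite{HT} obtain nonparametric rates from discrete observations by least squares, when the number $M$ of spatial points satisfies $Mh^2\to\infty$. We know of no earlier analysis of the Strang estimator in growing dimension.

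\section{Strang splitting estimator}

\subsection{Problem setup}

Let $d\ge2$ and index coordinates by $i\in\mathbb Z/d\mathbb Z$. Products of vectors and scalar functions of vectors are taken coordinatewise. Put
\[
\overline u=\frac1d\sum_iu_i,\qquad \ip{u}{u'}=\overline{uu'},\qquad (\nabla u)_i=d(u_{i+1}-u_i),\qquad (\Delta u)_i=d^2(u_{i+1}-2u_i+u_{i-1}).
\]
The norm $\|\cdot\|$, covariance operators and densities all refer to this inner product. With $|i-j|$ the distance on the ring, we also use the H\"older norm
\[
\|u\|_*=\|u\|_\infty+\max_{i\ne j}\frac{|u_i-u_j|}{(|i-j|/d)^{1/2}} .
\]
The model is
\begin{equation}\label{model}
dX_t=\big(\Delta X_t+g_\beta(X_t)\big)\,dt+dW_t ,
\end{equation}
where $W$ is a standard Brownian motion for $\ip{\cdot}{\cdot}$. In coordinates, the noise matrix is $\Sigma=\sqrt d\,I$. This is the usual finite-difference form of a reaction--diffusion equation on the circle driven by space-time white noise. Any known coupling constant and noise level reduce to \eqref{model} by rescaling time and state.

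We observe $X_{t_k}$ at $t_k=kh$, $k=0,\dots,n$, and write $T=nh$. Both $h$ and $d$ may depend on $n$. We use the following assumptions.
\begin{enumerate}
\item[\textbf{A1.}] $g_\beta=\sum_{j=1}^p\beta_j\varphi_j$, where the $\varphi_j$ are linearly independent polynomials of degree at most $\kappa$, and $\kappa\ge3$ is odd. The parameter set $\Theta\subset\R^p$ is compact and convex, the coefficient of $u^\kappa$ in $g_\beta(u)$ is negative on $\Theta$, and the true value $\beta_0$ is an interior point.
\item[\textbf{A2.}] $X$ is stationary, $h\to0$ and $T\to\infty$.
\item[\textbf{A3.}] For some $K$, we have $n\le h^{-K}$, $d\le h^{-K}$ and $T\ge h^{-1/K}$.
\end{enumerate}
Let $\nu=\nu_d$ be the law of one coordinate of $X_0$. Write $\|G\|_\nu^2=\int G^2d\nu$ and $\mathcal I_d=(\int\varphi_j\varphi_l\,d\nu)_{j,l}$. By Lemma~\ref{lem:stat}, the eigenvalues of $\mathcal I_d$ are bounded away from $0$ and $\infty$ uniformly in $d$.

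\subsection{The splitting scheme and the pseudo-likelihood}

Given $a,v\in\R^d$, we split the drift as
\begin{equation}\label{split}
\Delta u+g_\beta(u)=(Au+v)+N(u),\qquad A=\Delta+\diag(a),\qquad N(u)=g_\beta(u)-au-v .
\end{equation}
In the notation of \cite{PSD,JCD}, $v=-Ab$. These are exactly the splittings whose nonlinear part acts on each site separately. They include the Taylor linearization around any centre $c\in\R^d$, for which
\[
a=g_\beta'(c),\qquad v=g_\beta(c)-g'_\beta(c)c .
\]
We write $N'(u)=g_\beta'(u)-a$. Let $f_t$ be the flow of $\dot u=N(u)$, and let
\[
\mu_h(u)=e^{hA}u+\int_0^he^{tA}v\,dt,\qquad \Omega_h=\int_0^he^{2tA}dt
\]
be the mean and covariance of the OU step. A Strang step maps $x$ to $f_{h/2}(\mu_h(f_{h/2}(x))+\xi)$ with $\xi\sim\mathcal N(0,\Omega_h)$.

As in the adaptive pseudo-likelihood of \cite{JCD}, step $k$ may use its own pair $(a_k,v_k)$, which depends on $\beta$ and on the data. Twice the pseudo-loglikelihood is
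\begin{equation}\label{pl}
\ell_n^{[S]}(\beta)=\sum_{k=1}^n\Big(-\log\det(2\pi\Omega_{h,k})-\ip{z_k}{\Omega_{h,k}^{-1}z_k}+2\log\det Df^{-1}_{h/2,k}(X_{t_k})\Big),
\end{equation}
where $z_k=f_{h/2,k}^{-1}(X_{t_k})-\mu_{h,k}(f_{h/2,k}(X_{t_{k-1}}))$. The Jacobian is taken with $(a_k,v_k)$ held fixed. We set \eqref{pl} to $-\infty$ if an inverse does not exist. The estimator $\hat\beta$ is a maximizer over $\Theta$. Under the assumptions of our theorems it exists with probability tending to one.

We call a splitting \eqref{split} \emph{predictable} if $(a_k,v_k)$ is a measurable function of $\beta$ and $X_{t_0},\dots,X_{t_{k-1}}$, and, for a constant $C$ independent of $n$ and $k$,
\[
\|a_k\|_*+\|v_k\|_*\le C(1+\|X_{t_{k-1}}\|_*)^C ,
\]
with the same bound for the Lipschitz constant of $\beta\mapsto(a_k,v_k)$ in $\|\cdot\|_\infty$. We call it \emph{homogeneous} if $(a_k,v_k)(t\beta)=t\,(a_k,v_k)(\beta)$ whenever $\beta,t\beta\in\Theta$. The following Taylor linearizations have both properties.
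\begin{itemize}
\item \emph{Fixed point linearization.} The centre is a constant equilibrium $(c^*,\dots,c^*)$. Here $c^*$ is one of finitely many zeros of $g_\beta$ that are Lipschitz in $\beta$. The choice among them is made from the past, by any rule that does not involve $\beta$.
\item \emph{Local linearization.} The centre is $X_{t_{k-1}}$.
\item \emph{Predicted linearization.} The centre is $m_k=e^{h\Delta}X_{t_{k-1}}$.
\end{itemize}

\section{The error of the pseudo-likelihood}\label{sec:error}

Let $\ell_n(\beta_0)=2\sum_k\log p_h(X_{t_{k-1}},X_{t_k})$, where $p_h$ is the true transition density. Put
\[
\Omega^\circ=\int_0^he^{2t\Delta}dt,\qquad \tau=\Tr\Omega^\circ .
\]
The number $\tau$ is the one-step variance of a single site when there is no reaction. It is of order $\min(dh,\sqrt h)$, and $\tau\sim\sqrt{h/2\pi}$ when $d^2h\to\infty$. All proofs are given in Section~\ref{sec:proofs}.

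\begin{thm}\label{thm:exp}
Assume \textbf{A1}--\textbf{A3}. For every predictable splitting,
\begin{equation}\label{expansion}
\frac{\ell_n(\beta_0)-\ell_n^{[S]}(\beta)}{T}=\|g_\beta-g_{\beta_0}\|_\nu^2+P_n(\beta)+\varepsilon_n(\beta)\big(1+P_n(\beta)\big),
\end{equation}
where $\sup_{\beta\in\Theta}|\varepsilon_n(\beta)|\to0$ in probability and
\begin{equation}\label{penalty}
P_n(\beta)=\frac{dh\tau}{2}\|g_\beta''\|_\nu^2+\frac{h}{2n}\sum_{k=1}^n\Big(d\,\|a_k-g_\beta'(m_k)\|^2+\|m_k\nabla a_k+\nabla v_k\|^2+\tau\|\nabla a_k\|^2\Big).
\end{equation}
\end{thm}

The first term of \eqref{expansion} is the contrast of the continuous-time likelihood. The second is a penalty created by the scheme. It pulls the slope of $g_\beta$ towards the slope $a_k$ of the linear part, and it charges for spatial roughness of the splitting. It also contains a curvature term that is the same for all predictable splittings.

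The size of the penalty has a simple explanation. When $d^2h$ is large, almost all of the $d$ Fourier modes relax within one step. The last nonlinear half step multiplies their local variance by about $1+hN'$. This costs about $(hN')^2/2$ per mode and per step, whereas one step carries information of order $h$ about $\beta$. The penalty is therefore of order $dh\|N'(X_{t_k})\|^2$. A splitting chosen from the past cannot make $N'(X_{t_k})$ smaller than the unpredictable part of $g_\beta'(X_{t_k})$, whose variance is about $\tau (g_\beta'')^2$.

\section{Optimal Strang splitting}\label{sec:opt}

\subsection{Splittings chosen from the past}

At $\beta=\beta_0$, the left side of \eqref{expansion} is twice the loglikelihood lost per unit time. Minimizing $P_n$ is therefore an information criterion of the kind asked for in \cite{JCD}. The same quantity governs consistency.

\begin{thm}\label{thm:past}
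Assume \textbf{A1}--\textbf{A3}.
\begin{enumerate}[(i)]
\item Every predictable splitting has $P_n(\beta)\ge\frac12dh\tau\|g''_\beta\|_\nu^2$. The predicted linearization attains this bound up to $o_P(1)$, uniformly in $\beta$. When $d^2h\to\infty$, the bound is asymptotic to $dh^{3/2}\|g_\beta''\|^2_\nu/\sqrt{8\pi}$.
\item With the fixed point linearization, $\hat\beta$ is consistent if and only if $dh\to0$.
\item With the local or the predicted linearization, $\hat\beta$ is consistent if and only if $dh^{3/2}\to0$.
\item With any homogeneous predictable splitting, $\hat\beta$ is consistent only if $dh^{3/2}\to0$.
\end{enumerate}
\end{thm}

\subsection{A potential model: coupled double wells}

Take $g_\beta(u)=\beta(u-u^3)$ and $\Theta=[\beta_-,\beta_+]\subset(0,\infty)$. Each site then has the drift of the symmetric double-well model of \cite{JCD}, with $\beta$ the inverse of their time scale. The global minima of the potential are the constant states $\pm1$. Linearizing around either gives $a_k=-2\beta$. By \eqref{penalty} and Lemma~\ref{lem:stat},
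\[
P_n(\beta)=\tfrac92\,dh\,\beta^2\big(\|1-u^2\|_\nu^2+o_P(1)\big).
\]
After division by $1+dh$, the right side of \eqref{expansion} is a uniformly convex quadratic in $\beta$ plus a uniform $o_P(1)$ term. Hence, under \textbf{A1}--\textbf{A3},
\[
\hat\beta=\max\left\{\beta_-,\ \beta_0\Big(1+\frac92\,dh\,\frac{\|1-u^2\|_\nu^2}{\|u-u^3\|_\nu^2}\Big)^{-1}\right\}+o_P(1).
\]
The estimator makes the wells too shallow. If $dh\to\infty$, it converges to the lower end of the parameter interval, whatever the true value is. The predicted linearization remains consistent throughout the range $h^{-1}\ll d\ll h^{-3/2}$.

\subsection{A splitting anchored at the next observation}

The framework of \cite{JCD} also allows step $k$ to depend on $X_{t_k}$. We use this freedom and define the \emph{anchored splitting} by
\begin{equation}\label{anchor}
a_k=\overline{g_\beta'(X_{t_k})},\qquad v_k=g_\beta(X_{t_k})-a_kX_{t_k}.
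\end{equation}
The slope $a_k$ is the same at all sites. Among such splittings, \eqref{anchor} is the only one with
\[
N(X_{t_k})=0\qquad\text{and}\qquad \operatorname{div}N(X_{t_k})=0 .
\]
The first condition gives $f_{h/2}^{-1}(X_{t_k})=X_{t_k}$, and the second then makes the Jacobian determinant in \eqref{pl} equal to one. No inverse flow has to be computed, and the pseudo-likelihood is finite for all data and all $h$. Since $A=\Delta+a_kI$ is diagonal in the Fourier basis, each term costs $O(d\log d)$ operations and $d$ scalar ODE solves. The terms are no longer logarithms of normalized densities, so a separate analysis is needed.

Our benchmark is the maximum likelihood estimator $\hat\beta^c$ based on the whole path on $[0,T]$, given $X_0$. It maximizes over $\R^p$ the quadratic function
\[
\ell^c(\beta)=2\int_0^T\ip{g_\beta(X_t)}{dX_t-\Delta X_t\,dt}-\int_0^T\|g_\beta(X_t)\|^2dt .
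\]
We call $\hat\beta$ efficient if $\sqrt T(\hat\beta-\hat\beta^c)\to0$ in probability.

\begin{thm}\label{thm:next}
Assume \textbf{A1}, \textbf{A2} and $n\le h^{-K}$ for some $K$. For every sequence of dimensions $d\ge2$, the estimator with the anchored splitting satisfies
\[
\hat\beta-\hat\beta^c=O_P\big(h^{1/2}+h^{1/4}T^{-1/2}\big),
\]
and it is consistent. If $nh^2\to0$, it is efficient and
\[
\sqrt T\,\mathcal I_d^{1/2}(\hat\beta-\beta_0)\longrightarrow\mathcal N(0,I_p)\quad\text{in distribution.}
\]
\end{thm}

\section{Conclusion}

For the systems \eqref{model}, the usual splittings give a Strang estimator that is cheap to evaluate in high dimension but inconsistent there. Fixed point linearization fails once $d$ is of order $h^{-1}$. Homogeneous predictable splittings can postpone the failure to $d$ of order $h^{-3/2}$, and no further. The anchored splitting has no such limit, and it is efficient under the same sampling condition as in \cite{PSD}.

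Our results are asymptotic. They concern one scalar field on a ring, with known coupling and noise level. The lower bounds are proved for splittings of the form \eqref{split} and do not cover arbitrary matrices $A$. They also say nothing against methods without a final nonlinear step, such as Lie--Trotter splitting or the least squares method of \cite{HT}. Joint estimation of the noise level and non-gradient systems, such as coupled FitzHugh--Nagumo units, remain open.

\section{Proofs}\label{sec:proofs}

Write $g=g_\beta$, $g_0=g_{\beta_0}$ and $L=-\Delta$, so that $\ip{u}{Lu}=\|\nabla u\|^2$. Constants do not depend on $d$, $h$ or $\beta\in\Theta$, and $h$ is small. For a random variable or vector $Y$, the notation $Y=O(\delta)$ means that for each $q<\infty$ the $L^q$ norm of $|Y|$ or $\|Y\|$ is at most $C_q\delta$.

The eigenvalues of $L$ are $\lambda_j=4d^2\sin^2(\pi j/d)\in[16j^2,4\pi^2j^2]$ for $-d/2<j\le d/2$. Hence $\sum_j(1+h\lambda_j)^{-1}\asymp\min(d,h^{-1/2})$, and
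\begin{equation}\label{traces}
\tau\asymp\min(dh,\sqrt h),\qquad \Tr\big((\Omega^\circ)^2\big)\le Ch^{3/2},\qquad \Tr e^{2h\Delta}\le Ch^{-1/2}.
\end{equation}
If $d^2h\to\infty$, a Riemann sum gives $\tau\sim\int_0^h(8\pi t)^{-1/2}dt=\sqrt{h/2\pi}$. Every function of $L$ is a circulant matrix and so has constant diagonal. If it is the covariance operator of a random vector, its trace is the variance of each coordinate.

\subsection{Estimates that are uniform in the dimension}

\begin{lemma}\label{lem:stat}
Assume \textbf{A1} and \textbf{A2}. Let $S=\min(1,hL)^{1/2}$, let $G$ be a polynomial, and let $s,t\in[0,h]$.
\begin{enumerate}[(a)]
\item $\|X_0\|_\infty=O(1)$ and $\Prob(\|X_0\|_*>r)\le Cd^2e^{-cr^2}$. Uniformly in $i$, we have $(\nabla X_0)_i=O(\sqrt d)$ and $(X_0-e^{h\Delta}X_0)_i=O(h^{1/4})$.
\item $S\,G(X_0)=O(h^{1/4})$ and $G(X_t)-G(X_0)=O(h^{1/4})$.
\item For each polynomial $H$ in three variables, $\overline{H(X_0,X_s,X_t)}-\overline{H(X_0,X_0,X_0)}=O(h^{1/2})$.
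\item For each function $\Phi$, the average of $\Phi(X)$ over $t_0,\dots,t_{n-1}$, or over $[0,T]$, has variance at most $C\operatorname{Var}\Phi(X_0)/T$.
\item On polynomials of bounded degree, $\|\cdot\|_\nu$ is equivalent to the norm of the coefficient vector, uniformly in $d$. Moreover, $\E\|g'(X_0)-\overline{g'(X_0)}\|^2\ge c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V'=-g_0$. The process is reversible with invariant law $\Pi(du)\propto\exp(-\ip{u}{Lu}-2\overline{V(u)})\,du$. Let $\gamma=\mathcal N(0,\frac12(L+1)^{-1})$. Its coordinates have variance in $[\frac12,C]$, and $\E_\gamma(u_i-u_j)^2\le C|i-j|/d$. The density $d\Pi/d\gamma$ is proportional to $\exp\overline{(u^2-2V(u))}$. This function is bounded above, and its $\gamma$-mean is bounded below by Jensen's inequality. Thus $\Pi\le C\gamma$.

(a) Under $\gamma$, these bounds follow from Kolmogorov's criterion, a union bound and the eigenvalue estimates. They pass to $\Pi$.

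(b) We have $\frac12S^2\le1-e^{h\Delta}\le S^2$ and
\[
\ip{u}{(1-e^{h\Delta})u}=\frac1{2d}\sum_{i,j}(e^{h\Delta})_{ij}(u_i-u_j)^2 ,
\]
with nonnegative weights. So $\|SG(u)\|\le C(1+\|u\|_\infty)^C\|Su\|$. Since $\E_\gamma\|Su\|^2\le C\sqrt h$, the first claim follows. The second follows from (a), \eqref{traces} and
\[
X_t-X_0=(e^{t\Delta}-1)X_0+\int_0^te^{(t-r)\Delta}\big(dW_r+g_0(X_r)\,dr\big).
\]

(c) We use the forward--backward decomposition of Lyons and Zheng \cite{LZ}. Apply It\^o's formula to $\overline{G(X)}$ on $[0,t]$ and to its time reversal, which has the same law. On subtraction the drift integrals cancel. So $2(\overline{G(X_t)}-\overline{G(X_0)})$ is a difference of two martingale increments, each with quadratic variation $\int_0^t\|G'(X_r)\|^2dr$. It is therefore $O(h^{1/2})$.

Now choose polynomials $G_1,G_2$ with $G_j'(u)=\partial_{j+1}H(u,u,u)$. Then $H(u,u',u'')-H(u,u,u)$ equals $G_1(u')-G_1(u)+G_2(u'')-G_2(u)$ plus terms at least quadratic in $(u'-u,u''-u)$. These last terms are controlled by (a) and (b).

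(d) Write $V=V_1+V_2$ with $V_1''\ge1$ and $V_2$ bounded. Then $\overline{V_2(u)}$ is bounded uniformly in $d$. The Bakry--\'Emery criterion and stability of the Poincar\'e inequality under bounded perturbations \cite[Chapter~4]{BGL} give a spectral gap that is uniform in $d$. Correlations thus decay like $e^{-ct}$.

(e) The laws $\nu_d$ have uniformly bounded densities and moments. So, uniformly in $d$ and over polynomials of bounded degree with unit coefficient vector, $\nu_d(|G|\le\eta)\to0$ as $\eta\to0$. This gives the first claim.

The last expectation equals $\frac1{2d^2}\sum_{i,j}\E(g'(X_{0,i})-g'(X_{0,j}))^2$. A fixed positive fraction of pairs have $|i-j|\ge d/4$. For these, $u_i+u_j$ and $u_i-u_j$ are independent under $\gamma$, and the Fourier modes $0$ and $1$ bound their variances below. So $(X_{0,i},X_{0,j})$ has a uniformly bounded density, and the same argument applies to the polynomial $g'(u)-g'(u')$.
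\end{proof}

\subsection{One step of a predictable splitting}

In this subsection and the next we assume \textbf{A1}--\textbf{A3}. Put $R=\log(1/h)$ and call $x$ \emph{good} if $\|x\|_*\le R$. Call a quantity \emph{negligible} if it is $O(h^M)$ for every $M$, and an event negligible if its probability is. By Lemma~\ref{lem:stat}(a), all observations are good outside a negligible event.

We write $Y=\tO(\delta)$ if every $L^q$ norm is at most $C_qR^{C_q}\delta$. The event $\{|Y|>h^{-\epsilon}\delta\}$ is then negligible for each $\epsilon>0$.

Fix a good $x$, a value of $\beta$, and $a,v$ with $\|a\|_*+\|v\|_*\le C(1+R)^C$. When forming the flow, we multiply each coordinate $N_i(u_i)$ by a smooth cutoff that equals $1$ on $[-2R,2R]$ and vanishes outside $[-3R,3R]$. This does not change \eqref{pl} when the observations are good, and it makes $f_{h/2}$ a diffeomorphism of $\R^d$. Let $p^{[S]}$ be the resulting density of the Strang step from $x$. With $m=e^{h\Delta}x$, define
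\begin{align*}
\vartheta&=\frac{h^2}2\Big(d\tau\|g''(x)\|^2+d\|a-g'(m)\|^2+\|m\nabla a+\nabla v\|^2+\tau\|\nabla a\|^2\Big),\\
\omega&=h+dh^{5/2}+\vartheta .
\end{align*}

\begin{lemma}\label{lem:step}
There is a probability density $\tilde p$, at negligible $L^1$ distance from $p_h(x,\cdot)$, with the following property. If $y$ has density $\tilde p$, then $\Lambda=2\log(\tilde p(y)/p^{[S]}(y))$ satisfies
\[
\E\Lambda=h\|g(x)-g_0(x)\|^2+\vartheta+\tO(h^{1/8}\omega),\qquad \Lambda=\tO(\omega+\omega^{1/2}).
\]
The bounds are uniform in $x$, $\beta$, $a$ and $v$.
\end{lemma}

\begin{proof}
Write $\Omega=\Omega_h$. The spectrum of $-hA$ lies in $[-1,\infty)$. For $t\le h$ and $u\in\R^d$,
\begin{equation}\label{smooth}
\|(1-e^{tA})u\|=\tO(h^{1/4})\|u\|_*,\qquad \|\nabla e^{hA}u\|^2=\tO(h^{-3/4})\|u\|_*^2 ,
\end{equation}
and the same holds with $\Delta$ in place of $A$. For the first bound, $e^{t\Delta}$ averages over a random walk on the unit circle with variance at most $2t$, and $e^{tA}-e^{t\Delta}$ has operator norm $\tO(h)$. The second follows from the first, since $L=-A+\diag(a)$ and $|se^{-2s}|\le C|1-e^{-s}|$ for $s\ge-1$.

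\medskip\noindent\emph{Step 1: change of measure.}
Let $\Prob^0$, $\Prob^a$ and $\Prob$ be the laws on $[0,h]$ of the processes started at $x$ with drifts $\Delta u$, $Au+v$ and $\Delta u+g_0(u)$. Write $y=X_h$, and let $t_*$ be the first time at which $\|X_t\|_\infty\ge2R$. Before $t_*$ the three drifts differ by at most a power of $R$. By Girsanov's theorem, the density on $\mathcal F_{h\wedge t_*}$ of any of the three laws with respect to any other is $1+\tO(h^{1/2})$.

Under $\Prob^0$, each coordinate of $X_t-e^{t\Delta}x$ is a centred Gaussian process whose increments have variance at most $C|t-s|^{1/2}$. Hence $\Prob^0(t_*\le h)\le Cde^{-cR^2}$, and $\{t_*\le h\}$ is negligible under all three laws. This has two consequences for variables bounded by $h^{-C}(1+\|X_t\|)^C$. First, the cutoff in $N$ affects them negligibly. Second, if $\delta$ is at least a power of $h$, a bound $\tO(\delta)$ passes from $\Prob^0$ to $\Prob^a$, and the mean changes by $\tO(h^{1/2}\delta)$. In particular, under both laws and uniformly in $i$ and $t\le h$,
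\begin{equation}\label{incr}
(X_t-x)_i=\tO(h^{1/4}),\qquad (\nabla y)_i=\tO(\sqrt d).
\end{equation}

Put $N_0(u)=g_0(u)-au-v$. Let $Z$ be the stochastic exponential of $\int_0^{h\wedge t_*}\ip{N_0(X_t)}{dW^a_t}$, where $W^a$ drives $X$ under $\Prob^a$. Define $\widetilde\Prob=Z\,\Prob^a$, and let $\tilde p$ and $p^a$ be the densities of $y$ under $\widetilde\Prob$ and $\Prob^a$. The laws $\widetilde\Prob$ and $\Prob$ agree on $\mathcal F_{h\wedge t_*}$, which proves the claim about the $L^1$ distance. Since $Z=1+\tO(h^{1/2})$, bounds and means pass from $\Prob^a$ to $\widetilde\Prob$ as above.

Under $\Prob^a$, we have $\xi:=y-\mu_h(x)=\int_0^he^{(h-t)A}dW_t^a\sim\mathcal N(0,\Omega)$. By \eqref{smooth} and \eqref{incr},
\[
N_0(X_t)1_{\{t<t_*\}}-e^{(h-t)A}N_0(x)=\tO(h^{1/4}).
\]
Hence $Z=1+\ip{N_0(x)}{\xi}+\tO(h^{3/4})$. Conditioning on $y$ gives
\begin{equation}\label{Z}
\hat Z:=\tilde p(y)/p^a(y)=1+\ip{N_0(x)}{\xi}+\tO(h^{3/4}).
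\end{equation}
Jensen's inequality gives $1/\hat Z=\tO(1)$. Also, $\ip{N_0(x)}{\xi}$ has variance $h\|N_0(x)\|^2+\tO(h^{5/4})$. Using $s\log s=(s-1)+\frac12(s-1)^2+O(|s-1|^3)$ and $\E^a\hat Z=1$, we obtain
\begin{equation}\label{logZ}
\log\hat Z=\tO(h^{1/2}),\qquad 2\,\widetilde\E\log\hat Z=h\|N_0(x)\|^2+\tO(h^{5/4}).
\end{equation}

\medskip\noindent\emph{Step 2: the penalty.}
Define $\Psi^2=\frac{h^2}4\big(2\|\nabla N(y)\|^2+d\|N'(y)\|^2\big)$, where $\nabla$ acts on the vector $N(y)$. We claim that under $\Prob^0$, and hence under $\Prob^a$ and $\widetilde\Prob$,
\begin{equation}\label{Psi}
\Psi^2=\tO(\omega),\qquad \E\Psi^2=\vartheta+\tO(h^{1/8}\omega).
\end{equation}
Under $\Prob^0$, $y=m+\xi^\circ$ with $\xi^\circ\sim\mathcal N(0,\Omega^\circ)$. For each $i$, the variables $\eta_i=(\nabla\xi^\circ)_i$ and $\zeta_i=\frac12(\xi_i^\circ+\xi^\circ_{i+1})$ are independent, with
\[
\E\eta_i^2=\Tr(L\Omega^\circ)=\tfrac12\big(d-\Tr e^{2h\Delta}\big),\qquad \E\zeta_i^2=\tau+O(1/d).
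\]
The coordinates of $m-x$ and $\zeta$ are $\tO(h^{1/4})$, and those of $\nabla m$, $\nabla a$ and $\eta$ are $\tO(\sqrt d)$. Both $y_i$ and $y_{i+1}$ therefore lie within $\tO(d^{-1/2})$ of $m_i+\zeta_i$. At every point between them, the derivative of $N_i$ equals $\alpha_i+\tO(h^{1/2}+d^{-1/2})$, where
\[
\alpha_i=g'(m_i)-a_i+g''(x_i)\zeta_i .
\]
Since $(\nabla N(y))_i=d(N_i(y_{i+1})-N_i(y_i))-y_{i+1}(\nabla a)_i-(\nabla v)_i$, it follows that
\begin{align*}
\sqrt d\,N'(y)_i&=\sqrt d\,\alpha_i+\tO(\sqrt{dh}+1),\\
(\nabla N(y))_i&=\alpha_i\eta_i-\big((m+\zeta)\nabla a+\nabla v\big)_i+\tO\big(\sqrt{dh}+1+|(\nabla m)_i|\big).
\end{align*}
By \eqref{smooth}, $h$ times the error vectors is $\tO(h^{3/2}\sqrt d+h^{5/8})=\tO(h^{1/8}\omega^{1/2})$. The two main terms in the second line are orthogonal in $L^2$. So the main terms contribute to $\E\Psi^2$ the amount
\[
\frac{h^2}4\Big((d+2\E\eta_0^2)\,\E\|\alpha\|^2+2\,\E\|(m+\zeta)\nabla a+\nabla v\|^2\Big)=\vartheta+\tO(h^{3/2}),
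\]
where we used \eqref{traces}. The main terms are Gaussian polynomials of degree at most two, so their $L^q$ norms are comparable to their $L^2$ norms. This proves \eqref{Psi}.

\medskip\noindent\emph{Step 3: change of variables.}
Put
\[
r(y)=y-f_{h/2}^{-1}(y),\qquad w(y)=r(y)+e^{hA}\big(f_{h/2}(x)-x\big).
\]
The residual in \eqref{pl} is $\xi-w$. The matrix $Dw$ is diagonal, and we write $r'=(r_i')$ for its diagonal. Arranging the terms as in Ramer's formula \cite{Ramer}, we get
\begin{equation}\label{Lambda}
\Lambda=Q-2\delta(w)+2\log\hat Z,
\end{equation}
where
\[
\delta(w)=\ip{w}{\Omega^{-1}\xi}-\sum_ir_i',\qquad Q=\ip{w}{\Omega^{-1}w}-2\sum_i\big(\log(1-r_i')+r_i'\big).
\]
Expanding the scalar flow shows that $r_i-\frac h2N_i$ is $h^2$ times a function of $(y_i,a_i,v_i)$ which, with its first two derivatives, is bounded by a power of $R$. The same holds for the forward flow, so $\|f_{h/2}(x)-x\|_*=\tO(h)$. With \eqref{smooth} and \eqref{incr}, this gives
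\begin{equation}\label{w}
\begin{aligned}
w&=hN(x)+\tO(h^{5/4}), &\nabla w&=\tfrac h2\nabla N(y)+\tO(h^2\sqrt d+h^{5/8}),\\
r'&=\tfrac h2N'(y)+\tO(h^2), &\nabla r'&=\tO(h\sqrt d),\qquad \|r'\|_\infty=\tO(h).
\end{aligned}
\end{equation}
Next,
\begin{equation}\label{Ominv}
\Omega^{-1}=2L-2\diag(a)+h^{-1}\varrho(-hA),\qquad \varrho(s)=\frac{2s}{e^{2s}-1},
\end{equation}
and $|\varrho(s)-1|\le C|1-e^{-s}|$ for $s\ge-1$. By \eqref{smooth} and \eqref{w},
\[
\ip{w}{\Omega^{-1}w}=2\|\nabla w\|^2+h\|N(x)\|^2+\tO(h^{5/4}).
\]
The remaining part of $Q$ equals $d\|r'\|^2(1+\tO(h))$. Inserting \eqref{w} and using $\Psi^2=\tO(\omega)$, we find that both parts of $Q$ are $\tO(\omega)$ and that
\begin{equation}\label{Q}
Q=h\|N(x)\|^2+\Psi^2+\tO(h^{1/8}\omega).
\end{equation}

\medskip\noindent\emph{Step 4: the divergence term.}
Under $\Prob^a$, $\delta(w)$ is the Gaussian divergence of $\Omega^{-1/2}w$ with respect to the standard Gaussian vector $\Omega^{-1/2}\xi$. Meyer's inequality \cite[Section~1.5]{Nualart} states that, for $1<q<\infty$ and with a constant independent of the dimension,
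\[
\E^a|\delta(w)|^q\le C_q\,\E^a\Big(\ip{w}{\Omega^{-1}w}+\|\Omega^{-1/2}\diag(r')\Omega^{1/2}\|_{\rm HS}^2\Big)^{q/2}.
\]
The squared Hilbert--Schmidt norm is the mean of $\ip{r'\xi'}{\Omega^{-1}(r'\xi')}$ over an independent copy $\xi'$ of $\xi$. By \eqref{incr}, $\xi_i'$ has variance $\tO(h^{1/2})$ and $(\nabla\xi')_i$ has variance $\tO(d)$. By \eqref{Ominv} and the product rule for $\nabla$, this mean is at most
\[
\tO(d+h^{-1/2})\,\|r'\|^2+\tO(h^{1/2})\,\|\nabla r'\|^2=\tO(\omega).
\]
Thus $\delta(w)=\tO(\omega^{1/2})$.

Gaussian integration by parts gives $\E^a\delta(w)=0$ and $\E^a[\delta(w)\ip{N_0(x)}{\xi}]=\E^a\ip{w}{N_0(x)}$. By \eqref{Z}, \eqref{w} and $h\le\omega$,
\[
\widetilde\E\,\delta(w)=h\ip{N(x)}{N_0(x)}+\tO(h^{1/4}\omega).
\]
Insert this, \eqref{logZ}, \eqref{Psi} and \eqref{Q} into \eqref{Lambda}. Since $N-N_0=g-g_0$, both claims follow.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:exp} and \ref{thm:past}}

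\begin{proof}[Proof of Theorem \ref{thm:exp}]
Fix $\beta$. Apply Lemma~\ref{lem:step} at step $k$, conditionally on the past, and denote its quantities by $\tilde p_k$, $\Lambda_k$, $\vartheta_k$ and $\omega_k$. Put $\omega_-=h+dh^{5/2}$. If $X_{t_{k-1}}$ is not good, set $\Lambda_k=0$ and $\omega_k=\omega_-$. Let $\Lambda_k^*=\Lambda_k1_{\{|\Lambda_k|\le h^{-K-1}\}}$.

Under $\tilde p_k$, the truncation changes all moments negligibly. The truncated variable is bounded by a power of $1/h$, so its moments under $\tilde p_k$ and under $p_h$ also differ negligibly. Hence, at good steps, the conclusions of Lemma~\ref{lem:step} hold for $\Lambda_k^*$ under the true conditional law. Moreover, Markov's inequality gives $|\tilde p_k/p_h-1|\le h^2$ at $X_{t_k}$ outside a negligible event. So, outside a negligible event,
\[
\Big|\ell_n(\beta_0)-\ell_n^{[S]}(\beta)-\sum_k\Lambda_k^*\Big|\le Cnh^2 .
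\]

Let $M=\sum_k(\Lambda_k^*-\E[\Lambda_k^*\mid\mathcal F_{t_{k-1}}])$. Since $\vartheta_k=\tO(dh^2)$, we have the deterministic bounds $\omega_-\le\omega_k\le\tO(h^{-1/2})\,\omega_-$. For a dyadic number $D\ge n\omega_-$, let $M_D$ be the sum restricted to those $k$ with $\omega_1+\dots+\omega_k\le D$. This condition is predictable. Since $D\ge T$ and $D\ge n\omega_-$, over these $k$ we have
\[
\sum_k(\omega_k^2+\omega_k)\le D\big(\max_k\omega_k+1\big)=\tO(D^2/T).
\]
Rosenthal's martingale inequality \cite[Theorem~2.12]{HH} and the conditional moment bounds now give $M_D=\tO(DT^{-1/2})$. Only $O(R)$ values of $D$ are needed, and $T\ge h^{-1/K}$. Therefore $|M|\le T^{-1/4}\sum_k\omega_k$ outside a negligible event.

We have shown that, for some $\epsilon>0$ and outside a negligible event,
\[
\Big|\ell_n(\beta_0)-\ell_n^{[S]}(\beta)-\sum_k\big(h\|(g-g_0)(X_{t_{k-1}})\|^2+\vartheta_k\big)\Big|\le h^\epsilon\sum_k\omega_k .
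\]
When all observations are good, both sides are Lipschitz in $\beta$ with constant $h^{-C}$. A union bound over a net of polynomial size extends the inequality to all of $\Theta$, with a factor $2$ on the right.

By Lemma~\ref{lem:stat}(d), the averages of $\|(g-g_0)(X_{t_{k-1}})\|^2$ and $\|g''(X_{t_{k-1}})\|^2$ differ from $\|g-g_0\|_\nu^2$ and $\|g''\|_\nu^2$ by $o_P(1)$. This is uniform in $\beta$ because they are quadratic in $\beta$. By Lemma~\ref{lem:stat}(e), $\|g''\|_\nu\ge c$. So $T^{-1}\sum_k\vartheta_k=P_n(\beta)(1+o_P(1))$ uniformly. Finally, \eqref{traces} gives $dh^{3/2}\le C(1+dh\tau)\le C'(1+P_n(\beta))$. Hence $T^{-1}\sum_k\omega_k\le C(1+P_n(\beta))$ for all $\beta$, with probability tending to one. This proves \eqref{expansion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:past}]
The lower bound in (i) is immediate from \eqref{penalty}. Write $x=X_{t_{k-1}}$. For the predicted linearization, $a_k=g'(m_k)$ and
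\[
\|\nabla a_k\|+\|\nabla v_k\|\le C(1+\|x\|_\infty)^C\|\nabla m_k\|,\qquad h\|\nabla m_k\|^2\le\|Sx\|^2=O(h^{1/2}).
\]
This proves (i).

For the local linearization, $a_k-g'(m_k)=O(h^{1/4})$ and $\nabla a_k=O(\sqrt d)$. The derivative of $c\mapsto g(c)+g'(c)(u-c)$ is $g''(c)(u-c)$, so
\[
|(m_k\nabla a_k+\nabla v_k)_i|\le C(1+\|x\|_\infty)^C\,|(\nabla x)_i|\,\big(|(x-m_k)_i|+|(\nabla x)_i|/d\big).
\]
By Lemma~\ref{lem:stat}(a), $\sup_\Theta P_n=O_P(dh^{3/2}+h)$. For the fixed point linearization, $\nabla a_k=\nabla v_k=0$ and $\sup_\Theta P_n=O_P(dh)$. Whenever $\sup_\Theta P_n\to0$ in probability, \eqref{expansion} and $\|g-g_0\|_\nu\ge c|\beta-\beta_0|$ give consistency. This proves sufficiency in (ii) and (iii).

For necessity, we first show that if the stated condition fails, then along a subsequence
\begin{equation}\label{lower}
\Prob\big(\inf\nolimits_\Theta P_n\ge\eta\big)\to1\quad\text{for some }\eta>0 .
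\end{equation}
If $dh^{3/2}\not\to0$, this follows from (i) and \eqref{traces}. For the fixed point linearization, $a_k$ is constant in space, so
\[
\|a_k-g'(m_k)\|^2\ge\|g'(m_k)-\overline{g'(m_k)}\|^2=\|g'(x)-\overline{g'(x)}\|^2+O(h^{1/4}).
\]
The right side is quadratic in $\beta$. Lemma~\ref{lem:stat}(d) and (e) give \eqref{lower} when $dh\not\to0$.

Suppose that $\hat\beta\to\beta_0$ in probability along that subsequence. Fix $t<1$ so close to $1$ that $t\beta_0$ is interior to $\Theta$. Homogeneity gives $P_n(t\hat\beta)=t^2P_n(\hat\beta)$. Comparing $\hat\beta$ with $t\hat\beta$ in \eqref{expansion} yields
\[
\big(1-t^2-o_P(1)\big)P_n(\hat\beta)\le(1-t)^2\|g_0\|_\nu^2+o_P(1).
\]
With \eqref{lower}, this implies $(1+t)\eta\le(1-t)\sup_d\|g_0\|_\nu^2$, which is false for $t$ close enough to $1$. This proves (iv) and necessity in (ii) and (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:next}}

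\begin{proof}
By stationarity it suffices to expand the first term of \eqref{pl}. Write $x=X_0$, $y=X_h$, $a=\overline{g'(y)}$ and $v=g(y)-ay$. As in \cite{HT}, we work with the semigroup-corrected increment
\[
\xi=y-e^{h\Delta}x=\xi^\circ+\rho,\qquad \xi^\circ=\int_0^he^{(h-t)\Delta}dW_t,\qquad\rho=\int_0^he^{(h-t)\Delta}g_0(X_t)\,dt .
\]
Here $\xi^\circ\sim\mathcal N(0,\Omega^\circ)$ is independent of $x$, with $\Omega^\circ\le h$. Also $\xi^\circ=O(h^{1/4})$ and $\|\rho\|_\infty=O(h)$.

Call a deterministic function of $L$ a \emph{multiplier} if its operator norm is bounded uniformly in $d$ and $h$. For a multiplier $M$ and a polynomial $G$ in two variables,
\begin{equation}\label{pair}
\ip{MG(x,y)}{\xi}=O(h^{1/2}).
\end{equation}
Indeed, $G(x,y)-G(x,x)=O(h^{1/4})$, and $\ip{MG(x,x)}{\xi^\circ}$ is conditionally Gaussian with variance at most $h\|MG(x,x)\|^2$.

\medskip\noindent\emph{Step 1: reduction to a quadratic function of $\beta$.}
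In this step we work on the event that $\|x\|_\infty$ and $\|y\|_\infty$ are at most $h^{-1/(2\kappa)}$. By Lemma~\ref{lem:stat}(a) and $n\le h^{-K}$, this holds at all steps with probability tending to one. On this event $|ah|\le1$, and the flow moves each $x_i$ by at most $1$ in time $h/2$. The Taylor remainders below, and their $\beta$-derivatives, therefore have coefficients bounded by polynomials in $\|x\|_\infty+\|y\|_\infty$. All errors in this step are measured in the norm of $C^1(\Theta)$.

Up to a constant, minus the first term of \eqref{pl} is
\[
\Gamma(\beta)=\log\det\Omega_h+\ip{\xi-w}{\Omega_h^{-1}(\xi-w)},\qquad w=\mu_h(f_{h/2}(x))-e^{h\Delta}x .
\]
Define
\[
\psi(s)=\frac{2s}{1-e^{-2s}},\qquad j_1(s)=\frac{s}{\sinh s},\qquad j_2(s)=\frac2{1+e^{-s}} .
\]
The functions $\psi'$, $j_1$, $j_2$ and all their derivatives are bounded. Since $A=\Delta+aI$,
\begin{align*}
\Omega_h^{-1}&=h^{-1}\psi(hL-ah),\\
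\Omega_h^{-1}w&=j_1(hL-ah)\,\frac{f_{h/2}(x)-e^{-ah}x}{h}+j_2(hL-ah)\,v .
\end{align*}
Let $B=\psi'(hL)$, $J_1=j_1(hL)$ and $J_2=j_2(hL)$. We have $|(\log\psi)''(s)|\le C(2+s)^{-2}$ for $s\ge-1$, and $\|\xi\|^2=O(h^{1/2})$. Expanding in $ah$ gives
\[
\log\det\Omega_h+\ip{\xi}{\Omega_h^{-1}\xi}=\Gamma_0-a\,\chi(\xi)+O(h^{3/2}),\qquad \chi(u)=\ip{u}{Bu}-\Tr(B\Omega^\circ),
\]
where $\Gamma_0$ does not depend on $\beta$. Expanding also the flow gives $\Omega_h^{-1}w=U+hU_1+O(h^2)$, where
\begin{equation}\label{U}
U=J_1\big(\tfrac12N(x)+ax\big)+J_2v=\big(J_2-\tfrac12J_1\big)\big(g(y)-ay\big)+\tfrac12J_1\big(g(x)+ax\big).
\end{equation}
The vector $U_1$ is a finite sum of terms $MG(x,y)$ as in \eqref{pair}, each multiplied by a polynomial in $a$ and $\beta$. So $h\ip{U_1}{\xi}=O(h^{3/2})$. Since $\Omega_h-\Omega^\circ$ has operator norm $O(h^2)$, we conclude that
\begin{equation}\label{Gamma}
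\Gamma(\beta)=\Gamma_0+\ip{U}{\Omega^\circ U}-2\ip{U}{\xi}-a\,\chi(\xi)+O(h^{3/2}).
\end{equation}
The quantities $U$ and $a$ are linear in $\beta$. All further errors are thus polynomials of degree at most two in $\beta$, and bounds at finitely many values of $\beta$ give bounds in $C^1(\Theta)$. We no longer restrict to an event.

\medskip\noindent\emph{Step 2: the drift terms.}
Each of $J_1-1$, $J_2-1$, $h^{-1}\Omega^\circ-1$ and $e^{t\Delta}-1$, for $t\le h$, is $S^2$ times a multiplier. By Lemma~\ref{lem:stat}(b), for polynomials $G_1,G_2$, a multiplier $M$ and $s,t\le h$,
\[
\ip{G_1(X_s)}{S^2M\,G_2(X_t)}=O(h^{1/2}).
\]
So in inner products of such vectors we may replace $J_1$, $J_2$, $h^{-1}\Omega^\circ$ and $e^{t\Delta}$ by the identity, at cost $O(h^{1/2})$. This replaces $U$ by $\frac12(g(x)+g(y)-a(y-x))$. By Lemma~\ref{lem:stat}(c), applied to each power of $a$ separately, we may then replace $y$ and $X_t$ by $x$ at the same cost. Hence
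\begin{equation}\label{drift}
\begin{aligned}
\ip{U}{\Omega^\circ U}&=h\|g(x)\|^2+O(h^{3/2})=\int_0^h\|g(X_t)\|^2dt+O(h^{3/2}),\\
\ip{U}{\rho}&=h\ip{g(x)}{g_0(x)}+O(h^{3/2})=\int_0^h\ip{g(X_t)}{g_0(X_t)}\,dt+O(h^{3/2}).
\end{aligned}
\end{equation}
In the same way, with $Y=(J_2-\frac12J_1)y-\frac12J_1x$,
\begin{equation}\label{rankone}
\ip{g''(y)}{\Omega^\circ Y}=\tfrac h2\ip{g''(y)}{y-x}+O(h^{3/2})=O(h^{3/2}).
\end{equation}
Lemma~\ref{lem:stat}(b) also gives $U-g(x)=O(h^{1/4})$.

\medskip\noindent\emph{Step 3: the anticipating terms.}
It remains to treat $2\ip{U}{\xi^\circ}+a\chi(\xi)$, in which $U$ and $a$ depend on the noise. Put
\[
\tilde\rho=\int_0^he^{t\Delta}g_0(x)\,dt,\qquad \tilde y=e^{h\Delta}x+\tilde\rho+\xi^\circ .
\]
Then $y-\tilde y=\rho-\tilde\rho=O(h^{5/4})$ and $\|\tilde y\|_\infty=O(1)$. Let $\tilde U$, $\tilde a$ and $\tilde Y$ be defined with $\tilde y$ in place of $y$. They differ from $U$, $a$ and $Y$ by $O(h^{5/4})$. As $\tilde\rho$ depends only on $x$, we have $\ip{B\tilde\rho}{\xi^\circ}=O(h^{3/2})$. Thus $\chi(\xi)=\chi(\xi^\circ)+O(h^{3/2})$, and $\chi(\xi^\circ)=O(h^{3/4})$ by \eqref{traces}. It follows that
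\begin{equation}\label{noise}
2\ip{U}{\xi^\circ}+a\chi(\xi)=2\ip{g(x)}{\xi^\circ}+2Z_1+Z_2+O(h^{3/2}),
\end{equation}
where $Z_1=\ip{\tilde U-g(x)}{\xi^\circ}$ and $Z_2=\tilde a\,\chi(\xi^\circ)$.

By \eqref{U}, the derivative of $\tilde U$ with respect to $\xi^\circ$ is the operator
\[
D\tilde U=\big(J_2-\tfrac12J_1\big)\diag\big(g'(\tilde y)-\tilde a\big)-\tilde Y\,\ip{g''(\tilde y)}{\cdot\,}.
\]
Gaussian integration by parts gives $\E[Z_1\mid x]=\E[\Tr(\Omega^\circ D\tilde U)\mid x]$. Here the choice \eqref{anchor} is essential. The matrix $\Omega^\circ(J_2-\frac12J_1)$ has constant diagonal, and $\sum_i(g'(\tilde y_i)-\tilde a)=0$. So the first part of $D\tilde U$ contributes exactly zero to the trace. The second part contributes $-\ip{g''(\tilde y)}{\Omega^\circ\tilde Y}$, which is $O(h^{3/2})$ by \eqref{rankone}. Thus $\E[Z_1\mid x]=O(h^{3/2})$.

The operator norm of $D\tilde U$ is $O(1)$. By the Gaussian Poincar\'e inequality,
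\[
\E\operatorname{Var}(Z_1\mid x)\le h\,\E\big\|\tilde U-g(x)+(D\tilde U)^\top\xi^\circ\big\|^2\le Ch^{3/2}.
\]
Next, $Z_2=O(h^{3/4})$. The Hessian of $\tilde a$ for $\ip{\cdot}{\cdot}$ is $\diag(g'''(\tilde y))$. Two integrations by parts and \eqref{traces} give
\[
\E[Z_2\mid x]=\E\big[\Tr\big(\Omega^\circ B\Omega^\circ\diag(g'''(\tilde y))\big)\,\big|\, x\big]=O(h^{3/2}).
\]
Finally,
\[
\ip{g(x)}{\xi^\circ}-\int_0^h\ip{g(X_t)}{dW_t}=\int_0^h\ip{e^{(h-t)\Delta}g(x)-g(X_t)}{dW_t}
\]
has conditional mean zero and is $O(h^{3/4})$ by Lemma~\ref{lem:stat}(b).

\medskip\noindent\emph{Step 4: summation.}
By \eqref{Gamma}, \eqref{drift} and \eqref{noise}, each term of \eqref{pl} equals the corresponding increment of $\ell^c$ plus three errors. The first does not depend on $\beta$. The second is a martingale difference, linear in $\beta$, with second moment at most $Ch^{3/2}$. The third is $O(h^{3/2})$ in $C^1(\Theta)$ on the event of Step~1. Therefore
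\begin{equation}\label{grad}
\sup_{\Theta}\big|\partial_\beta(\ell_n^{[S]}-\ell^c)\big|=O_P\big(\sqrt n\,h^{3/4}+nh^{3/2}\big)=T\cdot O_P\big(h^{1/4}T^{-1/2}+h^{1/2}\big).
\end{equation}
Let $\hat{\mathcal I}=\big(T^{-1}\int_0^T\ip{\varphi_j(X_t)}{\varphi_l(X_t)}dt\big)_{j,l}$. By Lemma~\ref{lem:stat}(d), $\hat{\mathcal I}-\mathcal I_d\to0$ in probability. Also,
\[
\hat\beta^c-\beta_0=\hat{\mathcal I}^{-1}\Big(\frac1T\int_0^T\ip{\varphi_j(X_t)}{dW_t}\Big)_{j\le p}.
\]
Every subsequence has a further subsequence along which $\mathcal I_d$ converges to a positive definite matrix. The martingale central limit theorem therefore gives $\sqrt T\,\mathcal I_d^{1/2}(\hat\beta^c-\beta_0)\to\mathcal N(0,I_p)$. In particular $\hat\beta^c\in\Theta$ with probability tending to one. On that event, $\ell_n^{[S]}(\hat\beta)\ge\ell_n^{[S]}(\hat\beta^c)$ and convexity of $\Theta$ give
\[
T(\hat\beta-\hat\beta^c)^\top\hat{\mathcal I}(\hat\beta-\hat\beta^c)=\ell^c(\hat\beta^c)-\ell^c(\hat\beta)\le|\hat\beta-\hat\beta^c|\,\sup_\Theta\big|\partial_\beta(\ell_n^{[S]}-\ell^c)\big| .
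\]
With \eqref{grad}, this proves the stated rate and consistency. If $nh^2=Th\to0$, the rate is $o(T^{-1/2})$, which gives efficiency and the limit law.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{Br1} C.-E. Br\'ehier. Influence of the regularity of the test functions for weak convergence in numerical discretization of SPDEs. arXiv:1709.09370.

\bibitem{Br2} C.-E. Br\'ehier. Analysis of a modified Euler scheme for parabolic semilinear stochastic PDEs. arXiv:2203.10598.

\bibitem{BG} C.-E. Br\'ehier and L. Gouden\`ege. Analysis of some splitting schemes for the stochastic Allen--Cahn equation. \emph{Discrete and Continuous Dynamical Systems B}, 24, 2019.

\bibitem{FST} B. Fang, D. Span\`o and M. Tamborrino. Splitting schemes and estimators for stochastic differential equations with H\"older multiplicative noise. arXiv:2605.16900, 2026.

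\bibitem{GR} S. Gaudlitz and M. Rei\ss. Estimation for the reaction term in semi-linear SPDEs under small diffusivity. arXiv:2203.10527.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{HT} F. Hildebrandt and M. Trabs. Nonparametric calibration for stochastic reaction-diffusion equations based on discrete observations. arXiv:2102.13415.

\bibitem{JCD} M. F. Jensen, J. R. Cornelius and S. Ditlevsen. Choosing optimal Strang splitting estimators of nonlinear stochastic differential equation models. arXiv:2607.21006, 2026.

\bibitem{LZ} T. J. Lyons and W. A. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.

\bibitem{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, second edition. Springer, 2006.

\bibitem{PSD} P. Pilipovic, A. Samson and S. Ditlevsen. Parameter estimation in nonlinear multivariate stochastic differential equations based on splitting schemes. \emph{The Annals of Statistics}, 52(2):842--867, 2024.

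\bibitem{PSD26} P. Pilipovic, A. Samson and S. Ditlevsen. Strang splitting estimator for nonlinear multivariate stochastic differential equations with Pearson-type multiplicative noise. arXiv:2604.16645, 2026.

\bibitem{Ramer} R. Ramer. On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis}, 15:166--187, 1974.

\end{thebibliography}

\end{document}
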